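\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\xb}{\mathbf x}\newcommand{\yb}{\mathbf y}
\newcommand{\zb}{\mathbf z}\newcommand{\wb}{\mathbf w}
\newcommand{\gb}{\mathbf g}\newcommand{\mb}{\mathbf m}
\newcommand{\vb}{\mathbf v}\newcommand{\qb}{\mathbf q}
\newcommand{\eb}{\mathbf e}\newcommand{\cb}{\mathbf c}
\newcommand{\Zb}{\mathbf Z}\newcommand{\Rb}{\mathbf R}
\newcommand{\Ub}{\mathbf U}\newcommand{\Gb}{\mathbf G}
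\newcommand{\Pb}{\mathbf P}\newcommand{\Yb}{\mathbf Y}
\newcommand{\bo}{\bm\omega}\newcommand{\bt}{\bm\theta}
\newcommand{\bg}{\bm\gamma}\newcommand{\bp}{\bm\psi}
\newcommand{\bL}{\bm\Lambda}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\diag}{\operatorname{diag}}

\title{Fast and Near-Minimax Interpolation by Partial Adaptivity:\\
A Phase Diagram for Padam in Gaussian Power-Law Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Padam divides the momentum by the $p$-th power of a second-moment estimate. It
reduces to SGD with momentum at $p=0$ and to Amsgrad at $p=1/2$, and experiments
suggest that an intermediate $p$ combines fast training with good generalization.
We prove such a statement for the unmodified single-sample algorithm with arbitrary
fixed $\beta_1,\beta_2$. The model is noisy linear regression with $n$ examples and
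$n^\kappa$ independent Gaussian features of variance $i^{-a}$, where $1<a<2$, the
target has smoothness $s\in(1/2,1)$, and $\kappa$ exceeds an explicit constant. At an
explicit exponent $p_*\in(0,1/2)$, Padam fits the data in polylogarithmically many
epochs and converges to an interpolator whose excess risk is the minimax rate
$n^{-2s/(2s+1)}$ up to logarithms. No other exponent does this among runs with
polylogarithmically bounded training residuals and nonincreasing step sizes. Among
such runs, small exponents, including SGD, need polynomially many epochs to fit.
Within polylogarithmically many epochs, large exponents, including Amsgrad, stay
close to the zero predictor, and for each remaining $p\ne p_*$ we determine the exact
risk exponent of any run that fits. Boundedness of the residuals is proved, for a
constant step size, on an interval of exponents that contains $[p_*,1/2]$.
\end{abstract}

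\section{Introduction}

Adaptive gradient methods such as Adam \cite{adam} and Amsgrad \cite{amsgrad} often
drive the training loss down faster than SGD, yet the solutions they reach can have a
larger test error \cite{wilson}. Chen, Zhou, Tang, Yang, Cao and Gu \cite{padam}
attributed this to excessive adaptation. Coordinates with a tiny second moment receive
very large steps, which forces the base learning rate to be small. They called this the
``small learning rate dilemma'' and proposed Padam, which replaces the square root in
Amsgrad by a power $p\in[0,1/2]$. In their experiments an intermediate $p$ matched the
speed of Amsgrad and the test error of SGD.

The theory in \cite{padam} bounds the gradient norm of the objective. It does not
concern test error, and it does not show that an intermediate $p$ is better than either
endpoint. The central claim therefore leaves a mathematical question:

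\emph{Is there a natural learning problem on which partial adaptivity is necessary for
fitting the data quickly and generalizing optimally, and if so, which exponent does it?}

We answer this for overparameterized linear regression with independent Gaussian
features and a power-law spectrum (Assumption~\ref{as:data}). The algorithm starts from
zero, uses one example per step, and reuses the data for many epochs. Its preconditioner
is the actual running maximum of a short moving average, so it is random, changes over
time, and depends on the label noise. Our contributions are the following.

$\bullet$ We identify an exponent $p_*\in(0,1/2)$ at which Padam with a constant step
size fits the noisy data in $\log^{13}n$ epochs. It converges to an interpolator with
excess risk $\widetilde O(n^{-2s/(2s+1)})$, which is minimax optimal up to logarithms.
No early stopping, averaging or weight decay is used.

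$\bullet$ We give a phase diagram over all $p\in[0,1/2]$ for \emph{stable} runs, meaning
those whose training residuals stay polylogarithmic. It covers every deterministic
nonincreasing schedule. Below a threshold $p_0$, fitting takes polynomially many epochs.
For $p\ge p_0$ with $p\neq p_*$, a stable run that fits in polylogarithmically many
epochs has excess risk $n^{-\mathsf e(p)+o(1)}$ for an explicit
$\mathsf e(p)<2s/(2s+1)$. Thus $p_*$ is unique among stable runs, and learning rate
decay cannot compensate for a wrong exponent.

$\bullet$ We prove a form of the small learning rate dilemma. Above a threshold
$p_2<1/2$, and in particular for Amsgrad, the data can be fitted just as quickly. But
with high probability a stable run of that length ends next to the zero predictor,
whichever of these schedules is used.

We prove stability for a constant step size when $p>p_1$, where $p_0<p_1<p_*$. For
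$p\le p_1$ it is a hypothesis. The lower bounds do not contradict the good behavior of
early-stopped or one-pass methods \cite{pillaud,wan}, which are not asked to fit the
training set or to keep its residuals small.

\subsection{Additional Related Work}

The closest work concerns \emph{fixed} preconditioners, for which gradient descent
converges to a weighted minimum-norm interpolator. Amari et al.\ \cite{amari} computed
its risk in the proportional limit and showed that interpolating between gradient descent
and natural gradient descent trades bias against variance. Bartlett et al.\ \cite{bllt}
and Tsigler and Bartlett \cite{tb} characterized benign overfitting of the minimum-norm
interpolator. We use their split into strong and weak features, and their insight that
the weak features act as a ridge penalty. Our exponent $\mathsf e(p)$ is the one their
bounds predict if Padam's preconditioner is replaced by the fixed matrix $\bL^{-p}$,
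where $\bL$ is the covariance. That replacement is what needs justification: Padam's
iterates do not in general lie in a fixed linear image of the row space, and with fixed
$\beta_2$ its moving average does not concentrate. Rate-optimal interpolation by
specially designed estimators appears in \cite{brt,haas}.

For adaptive methods themselves, \cite{wilson,shah} compare solutions in
overparameterized linear models, and \cite{zou,tang} study the generalization of Adam in
two-layer convolutional networks. Convergence of Amsgrad under interpolation is studied
in \cite{vaswani}. Scaling laws for sign descent are derived in \cite{kim,wang}, and are
extended there to Adam by heuristic approximations. We are not aware of an earlier proof
that an intermediate exponent of the actual algorithm improves on both endpoints.

Section~\ref{sec:review} recalls the algorithm and Section~\ref{sec:model} introduces
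the model. Section~\ref{sec:theory} states the results and Section~\ref{sec:conc}
concludes. All proofs are in the appendices.

\paragraph{Notation:} We write $L=\log n$. Constants $c,C>0$ may change from line to
line and depend only on quantities held fixed as $n\to\infty$. Both $f\lesssim g$ and
$f=\widetilde O(g)$ mean $|f|\le L^Cg$ for large $n$. The notation $f\asymp g$ means
$cg\le f\le Cg$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$.
Unmarked norms are Euclidean or operator norms. A subscript such as $J$, $\le m$ or $>m$
selects coordinates of a vector or columns of a matrix. The $j$-th standard basis vector
of $\RR^n$ is $\mathbf 1_j$, and $\circ$ is the entrywise product.

\section{Review of the Partially Adaptive Method}\label{sec:review}

Let $(\xb_j,y_j)$, $j\le n$, be the training data. Fix $\beta_1,\beta_2\in[0,1)$ and
$p\in[0,1/2]$. Start from $\wb_1=\mb_0=\vb_0=\hat\vb_0=\mathbf 0$. At step $t$, draw
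$j_t$ uniformly from $\{1,\dots,n\}$, independently of everything else, and set
\begin{equation}\label{eq:padam}
\begin{aligned}
\gb_t&=(\xb_{j_t}^\top\wb_t-y_{j_t})\,\xb_{j_t}, &
\mb_t&=\beta_1\mb_{t-1}+(1-\beta_1)\gb_t,\\
\vb_t&=\beta_2\vb_{t-1}+(1-\beta_2)\gb_t^2, &
\hat\vb_t&=\max(\hat\vb_{t-1},\vb_t),\\
\wb_{t+1}&=\wb_t-\alpha_t\,\mb_t/\hat\vb_t^{\,p}.
\end{aligned}
\end{equation}
Powers, maxima and division act entrywise. This is the update of
\cite[Algorithm 1]{padam} for the squared loss, and we study its last iterate. An
\emph{epoch} is $n$ steps.

\section{The Regression Model and Its Critical Exponents}\label{sec:model}

\begin{assumption}[Power-law regression]\label{as:data}
Fix $a\in(1,2)$, $s\in(1/2,1)$, $\sigma>0$ and
\[
\kappa>\max\Big\{\frac2{2-a},\ \frac1{1-s},\ \frac{4s-1}{2s-1}\Big\}.
\]
Let $d=\lceil n^\kappa\rceil$ and $\bL=\diag(\lambda_1,\dots,\lambda_d)$ with
$\lambda_i=i^{-a}$. The examples are i.i.d., with $\xb_j\sim N(\mathbf 0,\bL)$ and
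$y_j=\xb_j^\top\wb^*+\sigma\varepsilon_j$, where $\varepsilon_j\sim N(0,1)$ is
independent of $\xb_j$. The coefficients $\theta_i=\sqrt{\lambda_i}\,w_i^*$ satisfy
$|\theta_i|=i^{-s-1/2}$, with arbitrary signs.
\end{assumption}

The training error and the excess risk are
\[
\hL(\wb)=\frac1n\sum_{j=1}^n(y_j-\xb_j^\top\wb)^2,\qquad
\cE(\wb)=\|\bL^{1/2}(\wb-\wb^*)\|^2 .
\]
Define
\[
p_0=1-\frac1a,\quad p_1=p_0+\frac1{2a(\kappa-1)},\quad
p_*=p_0+\frac{2s}{a((2s+1)\kappa-1)},\quad p_2=p_0+\frac1{a\kappa}.
\]
The condition on $\kappa$ gives $0<p_0<p_1<p_*<p_2<1/2$. For $p\ge p_0$ let
\[
\varrho(p)=\frac{\kappa\max\{p_2-p,0\}}{1-p},\qquad
\mathsf e(p)=\min\{2s\varrho(p),\,1-\varrho(p)\}.
\]
The function $\varrho$ decreases strictly from $1$ at $p_0$ to $0$ at $p_2$, and
$\varrho(p_*)=1/(2s+1)$. Hence $\mathsf e$ has a unique maximum,
$\mathsf e(p_*)=2s/(2s+1)$. For example, $(a,s,\kappa)=(1.2,0.75,5)$ gives $p_0=1/6$,
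$p_*\approx0.275$ and $p_2=1/3$.

The intuition is as follows. Put $\Gamma=\tr(\bL^{1-p})$. One visit to an example
changes its own prediction by roughly $\alpha\Gamma$ times its residual, so the step size
cannot much exceed $1/\Gamma$. In one epoch, coordinate $i$ is learned at a rate of
roughly $\alpha n\lambda_i^{1-p}$. It is therefore learned before the data are memorized
when $n\lambda_i^{1-p}\ge\Gamma$, whatever the value of $\alpha$. For $p_0<p<p_2$ about
$k=n^{\varrho(p)}$ coordinates pass this test, which suggests squared bias $k^{-2s}$ and
variance $k/n$.

\section{Convergence and Generalization Analysis}\label{sec:theory}

\begin{definition}\label{def:stable}
Fix any constant $A\ge1$. A deterministic schedule $\alpha_t\ge0$, which may depend on
$n$ and on all parameters, is \emph{admissible} if it is nonincreasing or satisfies
$\sup_t\alpha_t\le L^A/\Gamma$. A run is \emph{stable up to $T$} if
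$|y_j-\xb_j^\top\wb_t|\le L^A$ for all $j\le n$ and $t\le T$.
\end{definition}

The initial residuals are $O(\sqrt L)$ w.h.p., so stability allows them to grow by any
fixed power of $\log n$. The first theorem describes all stable runs.

\begin{theorem}[Phase diagram]\label{thm:phase}
Under Assumption~\ref{as:data}, fix $p\in[0,1/2]$ and $\beta_1,\beta_2\in[0,1)$. Take an
admissible schedule and a deterministic horizon $T$. With high probability, either the run
is not stable up to $T$, or the following statements hold.
\begin{enumerate}
\item[(i)] If $p<p_0$ and $T\le n^{1+c}$ for a constant $c<a(p_0-p)/2$, then
$\hL(\wb_T)\ge\sigma^2/2$.
\item[(ii)] If $p\ge p_0$, $T\le nL^A$ and $\hL(\wb_T)\le1/n$, then
\[
\cE(\wb_T)=\widetilde O\big(n^{-\mathsf e(p)}\big).
\]
If moreover $p\ne p_*$, then $\cE(\wb_T)\ge n^{-\mathsf e(p)-o(1)}$.
\item[(iii)] If $p>p_2$ and $T\le nL^A$, then
$\|\bL^{1/2}\wb_T\|=\widetilde O(n^{-a\kappa(p-p_2)})$. In particular,
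$\cE(\wb_T)=\cE(\mathbf 0)+o(1)$.
\end{enumerate}
\end{theorem}

The second theorem shows that for $p>p_1$ a constant step size gives a stable run that
fits the data.

\begin{theorem}[Fast interpolation]\label{thm:fit}
Under Assumption~\ref{as:data}, fix $p\in(p_1,1/2]$ and $\beta_1,\beta_2\in[0,1)$, and
let $\alpha_t=L^{-6}/\Gamma$ for all $t$. With high probability, all training residuals
are at most $L$ in absolute value at all times, and $\wb_t$ converges to a point
$\wb_\infty$ with $\hL(\wb_\infty)=0$. Moreover,
\[
\hL(\wb_t)+\|\wb_t-\wb_\infty\|\le e^{-L^2/2}\qquad\text{for all }t\ge nL^{13}.
\]
\end{theorem}

\begin{corollary}[The best of both worlds]\label{cor}
Under Assumption~\ref{as:data}, fix $\beta_1,\beta_2\in[0,1)$.
\begin{enumerate}
\item[(a)] For the runs of Theorem~\ref{thm:fit}, w.h.p.\
$\cE(\wb_\infty)=\widetilde O(n^{-2s/(2s+1)})$ when $p=p_*$, whereas
$\cE(\wb_\infty)=\cE(\mathbf 0)+o(1)$ when $p=1/2$.
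\item[(b)] For every estimator there is a choice of the signs of $\bt$ under which its
excess risk is at least $cn^{-2s/(2s+1)}$ with probability at least $1/7$.
\item[(c)] For every $p\in[0,1/2]\setminus\{p_*\}$ there is $c>0$ with the following
property. For every admissible schedule and every $T\le nL^A$, the probability that the
run is stable up to $T$, has $\hL(\wb_T)\le1/n$, and has
$\cE(\wb_T)\le n^{-2s/(2s+1)+c}$ tends to zero.
\end{enumerate}
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Exponent & Stable fit in $\widetilde O(1)$ epochs & Excess risk of such a fit\\
\midrule
$0\le p<p_0$ (includes SGD) & impossible & ---\\
$p_0\le p\le p_1$ & existence not proved & $n^{-(1-\varrho(p))+o(1)}$\\
$p_1<p<p_*$ & exists & $n^{-(1-\varrho(p))+o(1)}$\\
$p=p_*$ & exists & $\widetilde O(n^{-2s/(2s+1)})$\\
$p_*<p\le p_2$ & exists & $n^{-2s\varrho(p)+o(1)}$\\
$p_2<p\le1/2$ (includes Amsgrad) & exists & $\cE(\mathbf 0)+o(1)$\\
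\bottomrule
\end{tabular}
\caption{The results for admissible schedules, each holding with high probability.}
\end{table}

\begin{remark}
Running SGD with momentum until it interpolates does not help. Its iterates lie in the
span of the $\xb_j$, so the only interpolator it can reach is the one of minimum norm. By
\cite[Theorem 4]{bllt}, that interpolator has expected excess risk at least
$c\sigma^2\min\{1,k^*/n\}$, where $k^*$ is the least $k$ with
$\sum_{i>k}\lambda_i\ge Cn\lambda_{k+1}$. Here $k^*\ge cn$. Thus at interpolation both
SGD and the Amsgrad run of Theorem~\ref{thm:fit} are inconsistent, while Padam at $p_*$
is nearly minimax.
\end{remark}

\begin{remark}
Three observations handle the data-dependent preconditioner. First, different coordinates
interact only through the scalar sequence of sampled residuals. Once that sequence is
fixed they are independent, so a union bound over all sequences controls the weak
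features. Second, sign symmetry and Bessel's inequality show that the weak features act
almost as a multiple of the identity on the training set, although no single
preconditioner entry is assumed to concentrate. Third, the monotonicity of $\hat\vb_t$
permits summation by parts in each strong coordinate. This determines how much of the fit
is learned and how much is memorized.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conc}

In Gaussian power-law regression, the exponent of Padam acts as a regularization parameter
that remains in force at zero training error. Among stable runs with admissible schedules,
exactly one exponent fits in polylogarithmically many epochs at the minimax rate, up to
logarithms, and it lies strictly between SGD and Amsgrad.

We have not proved that stable fitting runs exist for $p_0\le p\le p_1$, and we have not
optimized the logarithmic factors. The proofs use independent features, batch size one and
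the running maximum. Correlated features, larger batches, Adam without the maximum, and a
tuned additive constant in the denominator are not covered. Since $p_*$ depends on $s$, it
would also be useful to select it during training.

\appendix
\section{Proof of the Main Theory}

\subsection{Normalization and Lemmas}

Let $\Zb\in\RR^{n\times d}$ have the standard Gaussian entries
$z_{ji}=x_{j,i}/\sqrt{\lambda_i}$, and let $\zb_i$ be its $i$-th column. Put
\[
b=a(1-p)>\tfrac12,\qquad \mu_i=i^{-b},\qquad \bo_t=\bL^{1/2}\wb_t,\qquad
\Rb_t=\yb-\Zb\bo_t,\qquad r_t=R_{t,j_t}.
\]
Then $\cE(\wb_t)=\|\bo_t-\bt\|^2$, $\Gamma=\sum_i\mu_i$ and $1-b=a(p-p_0)$. Let
$\gamma_{t,i}=z_{j_ti}r_t$ and $\bar\bg_t=\beta_1\bar\bg_{t-1}+(1-\beta_1)\bg_t$, with
$\bar\bg_0=\mathbf 0$. Let $\hat\nu_{t,i}=\hat v_{t,i}/\lambda_i$, which is the running
maximum of the $\beta_2$-average of $\gamma_{t,i}^2$ and is almost surely positive. With
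$D_{t,i}=\hat\nu_{t,i}^{-p}$, which is nonincreasing in $t$, the update
\eqref{eq:padam} reads
\[
\omega_{t+1,i}=\omega_{t,i}+\alpha_t\mu_iD_{t,i}\bar\gamma_{t,i}.
\]
Call the coordinates $i\le N:=\lfloor n/4\rfloor$ \emph{strong} and the others
\emph{weak}. Set
\[
\tau=\sum_{i>N}\mu_i,\qquad B=n^{3/2-b}/\Gamma .
\]
For $b<1$ we have $\tau\asymp\Gamma\asymp n^{\kappa(1-b)}$. For $b=1$ we have
$\tau\asymp\Gamma\asymp L$. For $b>1$ we have $\Gamma\asymp1$ and $\tau\asymp n^{1-b}$.

In all the lemmas, $nL^2\le T\le n^2$ and the deterministic schedule satisfies
$0\le\alpha_t\le\alpha$ with $\alpha\Gamma\lesssim1$. We write $H=L^A$,
$t_0=\lceil L^2\rceil$, $t_1=t_0+1$, $c_0=(1-\beta_2)\sigma^2$ and
$\Gb=\Zb_{\le N}^\top\Zb_{\le N}/n-\mathbf I$. The data and $j_1,\dots,j_t$ generate the
$\sigma$-field $\cF_t$.

\begin{lemma}\label{lm:event}
With high probability the following hold.
\begin{enumerate}
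\item[(a)] $\max_{j,i}|z_{ji}|$ and $\|\yb\|_\infty$ are at most $C\sqrt L$. All entries
of $\Zb^\top\Zb/n-\mathbf I$ and of $\Zb^\top\yb/n-\bt$ are at most $L/\sqrt n$ in
absolute value.
\item[(b)] For each $m\le N$, the leading $m\times m$ block of $\Gb$ has norm at most
$L\sqrt{m/n}$. The singular values of $\Zb_{\le N}$ lie in $[\sqrt n/3,2\sqrt n]$. Also
$\|\Zb_{>N}\diag(\bm\mu_{>N})^{1/2}\|\le C\sqrt\tau$ and $\Zb\Zb^\top\succeq\mathbf I$.
\item[(c)] In every time interval within $[1,T]$ of length $T'\ge nL^2$, each example is
drawn between $T'/(2n)$ and $2T'/n$ times.
\item[(d)] $\hat\nu_{t_0,i}\ge c_0$ for all $i$. Hence $D_{t,i}\le C$ for $t\ge t_0$.
\end{enumerate}
\end{lemma}

We work on this event. Let $\Theta\in\{2^{-j}H:0\le j\le L^2\}$. An interval
$[u,t']\subset[t_1,T]$ is \emph{$\Theta$-controlled} if
\[
\|\Rb_l\|_\infty\le H\ \ (l<t'),\qquad
\|\Rb_l\|_\infty\le\Theta\ \ (u\le l<t'),\qquad
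\|\bar\bg_{u-1}\|_\infty\le L\Theta .
\]
The statements below hold w.h.p.\ simultaneously for all such $\Theta$, all
$\Theta$-controlled intervals $[u,t']$, and all $t\in[u,t']$. Define
\[
\bar\alpha_l=(1-\beta_1)\sum_{l'\ge l}\beta_1^{l'-l}\alpha_{l'}\in[0,\alpha],\qquad
\xi_{t,i}=\mu_i\sum_{l=u}^{t-1}\bar\alpha_lD_{l-1,i}\gamma_{l,i},\qquad
\bm\chi_t=\bo_t-\bo_u-\bm\xi_t .
\]

\begin{lemma}[Momentum and initial steps]\label{lm:mom}
We have $|\chi_{t,i}|\le C\alpha\mu_iL\Theta$. Separately, if $l\le t_1$ and
$|r_1|,\dots,|r_{l-1}|\le H$, then $|\omega_{l,i}|\le C\alpha\mu_iL^3H$.
\end{lemma}

By Lemma~\ref{lm:event}(b), any vector $\cb$ with $|c_i|\lesssim\alpha\mu_i\Theta$
satisfies
\begin{equation}\label{eq:small}
\|\cb\|_1\lesssim\Theta,\qquad
\|\Zb_J\cb_J\|\lesssim\Theta\ \text{ for }J\subset(N,d],\qquad
\|\cb_{>N}\|\lesssim B\Theta/n .
\end{equation}
This applies to $\bm\chi_t$, and to $\bo_{t_1}$ with $\Theta=H$.

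For $\zb\in\RR^n$ and a real sequence $r$, define
\begin{equation}\label{eq:D}
D_l(\zb;r)=\Big[\max\Big\{c_0,\ \max_{l'\le l}\,(1-\beta_2)
\sum_{l''\le l'}\beta_2^{l'-l''}z_{j_{l''}}^2r_{l''}^2\Big\}\Big]^{-p}.
\end{equation}
For the actual residual sequence, $D_{l,i}=D_l(\zb_i;r)$ when $l\ge t_0$. Integrating only
over a fresh $\zb\sim N(\mathbf 0,\mathbf I_n)$, put
\[
M_{l,j}=\EE_\zb[D_l(\zb;r)z_j^2],\qquad \bar M_l=\EE_\zb[D_l(\zb;r)].
\]
These quantities are $\cF_l$-measurable and at most $C$, and $\bar M_l$ is nonincreasing.
For $l<t'$ we have $D_l(\zb;r)\ge1/(LH)$ whenever $\|\zb\|_\infty\le L$. Therefore
\begin{equation}\label{eq:band}
D_{l,i},\ M_{l,j},\ \bar M_l\in[1/(2LH),\,C]\qquad(t_0\le l<t').
\end{equation}
Let
\[
\bp_t=\sum_{l=u}^{t-1}\bar\alpha_lM_{l-1,j_l}r_l\mathbf 1_{j_l},\qquad
\bar\bp_t=\sum_{l=u}^{t-1}\bar\alpha_l\bar M_{l-1}r_l\mathbf 1_{j_l}.
\]
Lemma~\ref{lm:event}(c) gives $\|\bp_t\|\le C\alpha\Theta T/\sqrt n$.

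\begin{lemma}[Weak coordinates]\label{lm:weak}
Fix a deterministic set $J\subset(N,d]$. Put $\tau_J=\sum_{i\in J}\mu_i$ and
$\eta_J=\alpha Tn^{-1/2}(\sqrt T\|\bm\mu_J\|+T\|\bm\mu_J\|_\infty)$. Then
\[
\|\Zb_J\bm\xi_{t,J}-\tau_J\bp_t\|\lesssim\eta_J\Theta,\qquad
\|\bm\xi_{t,J}\|\lesssim\eta_J\Theta/\sqrt T,\qquad
\|\bp_t-\bar\bp_t\|\lesssim\alpha\Theta T/n .
\]
\end{lemma}

For the rest of this subsection suppose that $T\lesssim n$, so that
$\eta_{(N,d]}\lesssim B$. Lemma~\ref{lm:weak} and \eqref{eq:small} give
\begin{equation}\label{eq:res}
\Rb_t=\Rb_u-\Zb_{\le N}(\bo_t-\bo_u)_{\le N}-\tau\bar\bp_t-\eb_t,\qquad
\|\eb_t\|\lesssim(1+B)\Theta .
\end{equation}
Define the following vectors in $\RR^N$:
\[
\qb_t=\frac{\Zb_{\le N}^\top\Rb_t}n,\qquad
\Ub_t=\frac{\tau\Zb_{\le N}^\top\bar\bp_t}n,\qquad
\bm\Delta_t=-\Gb(\bo_t-\bo_u)_{\le N}-\frac{\Zb_{\le N}^\top\eb_t}n .
\]
Here $U_{t,i}$ is the part of the fit along feature $i$ that the weak coordinates have
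memorized. By \eqref{eq:res},
\begin{equation}\label{eq:q}
\qb_t=\qb_u-(\bo_t-\bo_u)_{\le N}-\Ub_t+\bm\Delta_t .
\end{equation}
For $i\le N$ set
\begin{gather*}
h_i=\frac{n\mu_i}\tau,\qquad
\delta_i^2=\frac1n\Big(\Theta^2+\sum_{l=u}^{t'-1}\Delta_{l,i}^2\Big),\\
\rho_{l,i}=\bar\alpha_l\Big(\mu_iD_{l-1,i}+\frac\tau n\bar M_{l-1}\Big),\qquad
\pi_{t,i}=\prod_{l=u}^{t-1}(1-\rho_{l,i}).
\end{gather*}

\begin{lemma}[Strong coordinates]\label{lm:strong}
Let $b<1$ and $T\lesssim n$. There are $\phi_{t,i}\in[0,1]$ with
$\phi_{t,i}\lesssim\min\{1,h_i\}$ and
$0\le\phi_{t+1,i}-\phi_{t,i}\le\pi_{t,i}-\pi_{t+1,i}$ such that
\begin{align}
|\xi_{t,i}-\phi_{t,i}q_{u,i}|&\lesssim\min\{h_i,\sqrt{h_i}\}\,\delta_i,\label{eq:s1}\\
|q_{t,i}-\pi_{t,i}q_{u,i}-\Delta_{t,i}+\chi_{t,i}|&\lesssim\sqrt{1+h_i}\,\delta_i,
\label{eq:s2}\\
|U_{t,i}|&\lesssim|q_{u,i}|/h_i+\delta_i/\sqrt{h_i}\qquad\text{if }h_i\ge1.\label{eq:s3}
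\end{align}
\end{lemma}

Finally, Lemma~\ref{lm:event}(a) and $\|\bo_{t_1}\|_1\lesssim1$ give
\begin{equation}\label{eq:q0}
q_{t_1,i}=\theta_i-\omega_{t_1,i}+\widetilde O(n^{-1/2})\qquad(i\le N).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:phase}}

\noindent\textbf{Reduction to bounded step sizes.}
Set $\alpha_t=0$ for $t\ge T$. The iterate is then constant from time $T$ on, so we may
increase $T$ to ensure $T\ge nL^2$. The first step changes the prediction on example $j_1$
by
\[
\alpha_1(1-\beta_1)r_1\sum_i\mu_iD_{1,i}z_{j_1i}^2 .
\]
With high probability $|r_1|\ge1/L$, $D_{1,i}\ge1/(LH)$ for all $i$, and
$\sum_i\mu_iz_{j_1i}^2\ge\Gamma/L$. The last event fails with probability at most
$e\prod_i(1+2L\mu_i/\Gamma)^{-1/2}\le e(1+2L)^{-1/2}$, by the Chernoff bound. In a stable
run the change is at most $2H$, which forces $\alpha_1\Gamma\le CL^3H^2$. A nonincreasing
schedule that violates this bound is thus unstable w.h.p. So for either kind of admissible
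schedule we may assume $\alpha_t\le\alpha$ with $\alpha\Gamma\lesssim1$.

Assume the run is stable. We apply the lemmas with $[u,t']=[t_1,T]$ and
$\Theta=H\lesssim1$. By Lemma~\ref{lm:weak} and \eqref{eq:small}, for each fixed
$J\subset(N,d]$,
\begin{equation}\label{eq:J}
\|\Zb_J\bo_{t,J}-\tau_J\bp_t\|\lesssim\eta_J+1 .
\end{equation}

\medskip\noindent\textbf{The case $b>1$.}
Here $\alpha\lesssim1$, $\|\bm\mu_{>N}\|\lesssim n^{1/2-b}$ and
$\|\bm\mu_{>N}\|_\infty\lesssim n^{-b}$. Since $T\ge n$, \eqref{eq:J} gives
\[
\|\Zb_{>N}\bo_{T,>N}\|\lesssim T^2n^{-b-1/2}+1 .
\]
This is polynomially smaller than $\sqrt n$, because $T\le\max\{nL^2,n^{1+c}\}$ with
$c<(b-1)/2$. The column span of $\Zb_{\le N}$ has codimension at least $3n/4$, and the
noise is independent of $\Zb$. So w.h.p.\ the squared distance from $\yb$ to this span is
at least $2\sigma^2n/3$. Hence $\|\Rb_T\|^2\ge\sigma^2n/2$, which proves (i).

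\medskip\noindent\textbf{A crude bound for $b\le1$.}
Now $T\lesssim n$ and $B\lesssim\sqrt n$. By \eqref{eq:J},
$\|\Zb_{>N}\bo_{t,>N}\|\lesssim\sqrt n$, and stability gives
$\|\Zb\bo_t\|\lesssim\sqrt n$. Lemma~\ref{lm:event}(b) then gives the first bound below.
Lemma~\ref{lm:weak} and \eqref{eq:small} give the second:
\begin{equation}\label{eq:crude}
\|\bo_{t,\le N}\|\lesssim1,\qquad\|\bo_{t,>N}\|\lesssim B/\sqrt n\qquad(t_1\le t\le T).
\end{equation}
In particular $\cE(\wb_T)\lesssim1$. This is the upper bound in (ii) whenever
$\mathsf e(p)=0$.

\medskip\noindent\textbf{The case $b=1$.}
Fix $c\in(0,1/2)$. Let $J_1=(n^{1+c},n^{1+2c}]$ and $J_2=(n^{1+2c},d]$. For both sets,
$\tau_J\asymp L$, $\eta_J\lesssim n^{(1-c)/2}$, and w.h.p.\ $\|\Zb_J\bt_J\|=o(\sqrt n)$.
Also w.h.p.\ $\|\Zb_{\le n^{1+2c}}\|\le3n^{1/2+c}$.

Suppose that $\cE(\wb_T)\le n^{-3c}$. Then $\|\Zb_I(\bo_T-\bt)_I\|=o(\sqrt n)$ for every
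$I\subset[1,n^{1+2c}]$. Taking $I=J_1$ and using \eqref{eq:J} gives
$\tau_{J_1}\|\bp_T\|=o(\sqrt n)$. Then \eqref{eq:J} for $J_2$ gives
$\|\Zb_{J_2}\bo_{T,J_2}\|=o(\sqrt n)$. Consequently
$\|\Rb_T-\sigma\bm\varepsilon\|=o(\sqrt n)$, which contradicts $\hL(\wb_T)\le1/n$. As $c$
is arbitrary, (ii) holds at $p=p_0$.

\medskip\noindent\textbf{Bounding dyadic blocks for $b<1$.}
Let $k=\max\{1,(n/\tau)^{1/b}\}\asymp n^{\varrho(p)}$. Then $k/n$ is polynomially small and
$B/\sqrt n\le(k/n)^b\le\sqrt{k/n}$. Also $h_i\le(k/i)^b$, with equality when
$\varrho(p)>0$. We have $\alpha\mu_i\lesssim h_i/n$, $h_i\le n$ and
$\delta_i\ge n^{-1/2}$. So Lemma~\ref{lm:mom}, \eqref{eq:s1}, \eqref{eq:s3} and
\eqref{eq:q0} give, for $i\le N$,
\begin{align}
|\omega_{t,i}|&\lesssim\min\{1,h_i\}|\theta_i|+\min\{h_i,\sqrt{h_i}\}\,\delta_i,
\label{eq:coord}\\
|U_{t,i}|&\lesssim|\theta_i|/h_i+\delta_i/\sqrt{h_i}\qquad\text{if }h_i\ge1.\label{eq:U}
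\end{align}
For real $m\ge1$ define
\[
\Omega_m=\max_{t_1\le t\le T}\|\bo_{t,(m,2m]\cap[1,N]}\|,\qquad
S_m=\sum_{j\ge0}\sqrt{2^jm/n}\;\Omega_{2^jm}.
\]
In the definition of $\bm\Delta_t$, split the columns of $\Gb$ into $[1,m]$ and the blocks
$(2^jm,2^{j+1}m]$. Use \eqref{eq:crude} on the first part and Lemma~\ref{lm:event}(b) on
every part. As $T\lesssim n$, this gives
\begin{equation}\label{eq:delta}
\max_t\|\bm\Delta_{t,\le m}\|+\|\bm\delta_{\le m}\|\lesssim\sqrt{m/n}+S_m+(k/n)^b .
\end{equation}
Let $m=2^jk<N$ with $j\ge0$. By \eqref{eq:coord}, \eqref{eq:delta} and $S_{2m}\le S_k$,
\[
\Omega_m\lesssim(k/m)^b\big(m^{-s}+\sqrt{m/n}+S_k\big).
\]
Multiply by $\sqrt{m/n}$ and sum over $j$. Since $s>1/2$ and $1/2<b<1$, we obtain
\[
S_k\lesssim n^{-1/2}+(k/n)^b+\sqrt{k/n}\,S_k .
\]
The last term can be absorbed into the left side. Thus, for all $m=2^jk$ with $j\ge0$,
\begin{equation}\label{eq:blocks}
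\begin{gathered}
S_k\lesssim n^{-1/2}+(k/n)^b,\qquad
\max_t\|\bm\Delta_{t,\le m}\|+\|\bm\delta_{\le m}\|\lesssim\sqrt{m/n},\\
\Omega_m\lesssim(k/m)^b\big(m^{-s}+\sqrt{m/n}\big).
\end{gathered}
\end{equation}
In particular $\|\bm\delta\|\lesssim1$. By \eqref{eq:coord} and \eqref{eq:crude},
$\|\bo_T\|\lesssim n/\tau\asymp n^{-a\kappa(p-p_2)}$. This proves (iii).

\medskip\noindent\textbf{Bounding the risk from above.}
Let $0<\varrho(p)<1$. Then $b>1-1/\kappa>s$. By \eqref{eq:blocks} and \eqref{eq:crude},
\[
\|(\bo_T-\bt)_{>k}\|\lesssim k^{-s}+\sqrt{k/n}.
\]
For $i\le k$, equations \eqref{eq:q} and \eqref{eq:q0} give
\[
\theta_i-\omega_{T,i}=U_{T,i}-\Delta_{T,i}+q_{T,i}+\widetilde O(n^{-1/2}).
\]
The assumption $\hL(\wb_T)\le1/n$ implies $\|\qb_T\|\le2/\sqrt n$. Since $b>s$,
\begin{equation}\label{eq:headbias}
\sum_{i\le k}\theta_i^2/h_i^2=k^{-2b}\sum_{i\le k}i^{2b-2s-1}\lesssim k^{-2s}.
\end{equation}
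Combining these bounds with \eqref{eq:U} and \eqref{eq:blocks} gives
$\cE(\wb_T)\lesssim k^{-2s}+k/n\asymp n^{-\mathsf e(p)}$.

\medskip
In the two lower bounds, $K=L^{C'}$ for a large constant $C'$. The exponents hidden in
$\lesssim$ do not depend on $C'$.

\medskip\noindent\textbf{Bounding the risk from below when $p>p_*$.}
Here $\sqrt{k/n}$ is polynomially smaller than $k^{-s}$. Choose $m=2^jk\in[Kk,2Kk]$. By
\eqref{eq:blocks}, $\Omega_m\lesssim K^{-b}m^{-s}$. For large $C'$ this is less than half
of $\|\bt_{(m,2m]}\|\asymp m^{-s}$. Hence $\cE(\wb_T)\ge c(Kk)^{-2s}$.

\medskip\noindent\textbf{Bounding the risk from below when $p_0<p<p_*$.}
Here $k^{-s}$, $n^{-1/2}$, $k/n$ and $(k/n)^b$ are all polynomially smaller than
$\sqrt{k/n}$. Choose $m=2^{-j}k\in[k/(2K),k/K]$. For $m'\in\{m,2m,\dots,k/2\}$,
\eqref{eq:coord} and \eqref{eq:blocks} give
$\Omega_{m'}\lesssim(m')^{-s}+\sqrt{Kk/n}$. Therefore
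\[
S_m\lesssim S_k+n^{-1/2}+\sqrt K\,k/n,
\]
and \eqref{eq:delta} yields $\|\bm\delta_{\le m}\|\lesssim\sqrt{m/n}$. For $i\le m$ we have
$h_i\ge K^b$. So \eqref{eq:U} and \eqref{eq:headbias} give
\[
\|\Ub_{T,\le m}\|\lesssim k^{-s}+K^{-b/2}\sqrt{m/n}.
\]
For large $C'$ it follows that $\|\Ub_{T,\le m}\|=o(\sqrt{m/n})$. Now rewrite
\eqref{eq:res} as
\[
\sigma\bm\varepsilon=\Zb_{\le N}(\bo_T-\bt)_{\le N}+\tau\bar\bp_T
+\big[\Rb_T+\eb_T+\Zb_{>N}(\bo_{t_1}-\bt)_{>N}\big].
\]
Since $\EE\|\Zb_{>N}\bt_{>N}\|^2\le Cn^{1-2s}$, the bracket has norm $\widetilde O(1+B)$
w.h.p. Multiplying by $\Zb_{\le m}^\top/n$ gives
\[
\sigma\|\Zb_{\le m}^\top\bm\varepsilon\|/n\le4\sqrt{\cE(\wb_T)}+o(\sqrt{m/n}).
\]
Given $\bm\varepsilon$, the vector $\Zb_{\le m}^\top\bm\varepsilon$ has law
$N(\mathbf 0,\|\bm\varepsilon\|^2\mathbf I)$. So the left side is at least
$(\sigma/2)\sqrt{m/n}$ w.h.p., and $\cE(\wb_T)\ge ck/(Kn)$. This completes (ii). \qed

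\subsection{Proof of Theorem~\ref{thm:fit}}

The condition $p>p_1$ says that $(\kappa-1)(1-b)>1/2$. Thus $b<1$ and $B\le n^{-c}$. We use
the lemmas with $H=L$, $\bar\alpha_l=\alpha=L^{-6}/\Gamma$ and $T=\lceil nL^{13}\rceil$.
Note that $\sum_{i\le N}h_i\lesssim\sqrt n\,B$. Put
\[
Q_t=\sum_{i\le N}\min\{1,h_i\}|q_{t,i}| .
\]

\noindent\textbf{A recursion for each example.}
Let $[u,t']$ be $\Theta$-controlled, with $Q_u\le\Theta$. Put
$W=\max_{u\le t\le t'}\|(\bo_t-\bo_u)_{\le N}\|_1$. The entrywise bound on $\Gb$ and
\eqref{eq:res} give $|\Delta_{t,i}|+\delta_i\lesssim(W+\Theta)/\sqrt n$. Summing
\eqref{eq:s1} over $i$ and using \eqref{eq:small} gives $W\lesssim\Theta+B(W+\Theta)$.
Hence $W\lesssim\Theta$, and
\begin{equation}\label{eq:l1}
|\Delta_{t,i}|+\delta_i\lesssim\Theta/\sqrt n,\qquad
\|\bm\xi_{t,\le N}-\bm\phi_t\circ\qb_u\|_1\lesssim B\Theta .
\end{equation}
Lemma~\ref{lm:mom} gives $\|\bm\chi_t\|_1\le CL^{-5}\Theta$. Let $\Yb_t=\Rb_t+\tau\bp_t$.
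Combining these bounds with the first bound of Lemma~\ref{lm:weak}, we get
\begin{equation}\label{eq:Y}
\big\|\Yb_t-\Rb_u+\Zb_{\le N}(\bm\phi_t\circ\qb_u)\big\|_\infty\le\Theta/L^3 .
\end{equation}
The coordinate $\psi_{t,j}$ starts at zero and changes only when $j_t=j$. At such a step,
\begin{equation}\label{eq:convex}
\tau\psi_{t+1,j}=(1-\vartheta_t)\,\tau\psi_{t,j}+\vartheta_tY_{t,j},\qquad
\vartheta_t=\alpha\tau M_{t-1,j}\in[cL^{-8},1],
\end{equation}
where the range of $\vartheta_t$ comes from \eqref{eq:band}.

\medskip\noindent\textbf{Stability.}
For $t\le t_1$, induction with Lemma~\ref{lm:mom} gives $\|\bo_t\|_1\le CL^{-2}$ and
$\|\Rb_t\|_\infty\le C\sqrt L$. Take $u=t_1$ and $\Theta=L$, and suppose $[t_1,t']$ is
$L$-controlled. By \eqref{eq:q0} and the two upper bounds on $\phi_{t,i}$, both $Q_{t_1}$
and $\|\bm\phi_t\circ\qb_{t_1}\|_1$ are at most
\[
\|\bt\|_1+\|\bo_{t_1}\|_1+\widetilde O(B)\le C .
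\]
Here we used $s>1/2$, and no logarithm is lost. So \eqref{eq:Y} gives
$\|\Yb_t\|_\infty\le C\sqrt L$ on $[t_1,t']$. By \eqref{eq:convex}, the same bound holds
for $\tau\|\bp_t\|_\infty$. Hence $\|\Rb_{t'}\|_\infty\le2C\sqrt L\le L$. By induction on
$t'$, the interval $[t_1,T]$ is $L$-controlled.

\medskip\noindent\textbf{Contraction.}
Let $T_0=\lceil nL^{10}\rceil$. Suppose $[u,T]$ is $\Theta$-controlled, $Q_u\le\Theta$ and
$u'=u+3T_0<T$. We show that the same two properties hold for $u'$ and $\Theta/2$.

By \eqref{eq:band}, $\rho_{l,i}\ge cL^{-8}/n$. So on $[u+T_0,T]$ we have
$\pi_{t,i}\le e^{-cL^2}$, and $\phi_{t,i}$ varies by at most $e^{-cL^2}$. Since
$|q_{u,i}|\le L\Theta$, \eqref{eq:Y} shows that each $Y_{t,j}$ varies by at most
$3\Theta/L^3$ on this interval.

Each example is drawn at least $L^{10}/2$ times during $[u+T_0,u+2T_0)$. For $t\ge u+2T_0$,
\eqref{eq:convex} therefore writes $\tau\psi_{t,j}$ as a convex combination of values
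$Y_{l,j}$ with $l\ge u+T_0$ and of $\tau\psi_{u+T_0,j}$. The latter has weight at most
$e^{-cL^2}$ and lies within $\Theta$ of $Y_{u+T_0,j}$. Hence
\[
\|\Rb_t\|_\infty\le\Theta/4\qquad(u+2T_0\le t\le T).
\]
It follows that $\|\bar\bg_{u'-1}\|_\infty\le L\Theta(1/4+\beta_1^{T_0})\le L\Theta/2$.
Finally, \eqref{eq:s2}, \eqref{eq:l1} and $\min\{1,h\}\sqrt{1+h}\le2h$ give
\[
Q_{u'}\le\big(e^{-cL^2}+\widetilde O(B)+CL^{-5}\big)\Theta\le\Theta/2 .
\]

Apply this step $\lfloor L^2\rfloor$ times. At the time
$u_*=t_1+3T_0\lfloor L^2\rfloor<nL^{13}$ we have
\begin{equation}\label{eq:tiny}
\|\Rb_{u_*}\|_\infty+\|\bar\bg_{u_*-1}\|_\infty\le CL^22^{-L^2}.
\end{equation}

\medskip\noindent\textbf{The preconditioner freezes.}
Let $\Pb=\diag(\mu_iD_{u_*-1,i})$, whose diagonal entries lie in $[n^{-C},C]$. As long as
$L|r_t|\le\sqrt{c_0}$, we have $\gamma_{t,i}^2\le c_0\le\hat\nu_{t-1,i}$, so the running
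maximum does not change. During this time we use the auxiliary sequence of
\cite{yang,padam}:
\[
\tilde\bo_t=\bo_t+\beta'\alpha\Pb\bar\bg_{t-1},\qquad
\tilde\bo_{t+1}=\tilde\bo_t+\alpha\Pb\bg_t,\qquad \beta'=\beta_1/(1-\beta_1).
\]
Write $\|\cb\|_\Pb^2=\cb^\top\Pb\cb$, and define
\begin{gather*}
\bo^\circ=\tilde\bo_{u_*}+\Pb\Zb^\top(\Zb\Pb\Zb^\top)^{-1}(\yb-\Zb\tilde\bo_{u_*}),\\
\Phi_t=\|\tilde\bo_t-\bo^\circ\|_{\Pb^{-1}}^2+\alpha^2\|\bar\bg_{t-1}\|_\Pb^2 .
\end{gather*}
Then $\Zb\bo^\circ=\yb$, and so $\bg_t^\top(\bo_t-\bo^\circ)=-r_t^2$. By convexity,
$\|\bar\bg_t\|_\Pb^2\le\beta_1\|\bar\bg_{t-1}\|_\Pb^2+(1-\beta_1)\|\bg_t\|_\Pb^2$.
Therefore
\begin{align*}
\Phi_{t+1}-\Phi_t
&\le-2\alpha r_t^2+\alpha^2\big(2\beta'\bg_t^\top\Pb\bar\bg_{t-1}
+2\|\bg_t\|_\Pb^2-(1-\beta_1)\|\bar\bg_{t-1}\|_\Pb^2\big)\\
&\le-2\alpha r_t^2+C\alpha^2\|\bg_t\|_\Pb^2\le-\alpha r_t^2 .
\end{align*}
The second line uses Young's inequality and $\|\bg_t\|_\Pb^2\le C\Gamma L^2r_t^2$.

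By \eqref{eq:tiny} and Lemma~\ref{lm:event}(b), $\sqrt{\Phi_{u_*}}\le n^C2^{-L^2}$. Also
$\|\bo_t-\bo^\circ\|\le C\sqrt{\Phi_t}$. By induction, for all $t\ge u_*$ we have
$\|\bo_t-\bo^\circ\|+\|\Rb_t\|\le n^C2^{-L^2}$, and the preconditioner stays equal to
$\Pb$. This holds for every choice of the later indices, and it gives
$\sum_{t\ge u_*}r_t^2\le\Phi_{u_*}/\alpha$.

Since $\EE[r_t^2\mid\cF_{t-1}]=\|\Rb_t\|^2/n$, we get $\sum_t\|\Rb_t\|^2<\infty$ almost
surely. Hence $\Rb_t\to\mathbf 0$, $\bar\bg_t\to\mathbf 0$ and
$\Zb(\tilde\bo_t-\bo^\circ)\to\mathbf 0$. The vector $\tilde\bo_t-\bo^\circ$ lies in the
range of $\Pb\Zb^\top$, on which $\Zb$ is injective. Thus $\bo_t\to\bo^\circ$. Returning to
$\wb_t$ costs only a power of $n$, and $n^C2^{-L^2}\le e^{-L^2/2}$ for large $n$. \qed

\subsection{Proof of Corollary~\ref{cor}}

For (a), apply Theorem~\ref{thm:phase} with $A=14$ and $T=\lceil nL^{13}\rceil$ to the run
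of Theorem~\ref{thm:fit}. Part (c) follows from Theorem~\ref{thm:phase}(i) when $p<p_0$.
Otherwise it follows from Theorem~\ref{thm:phase}(ii), since
$\mathsf e(p)<\mathsf e(p_*)$.

Part (b) is the classical argument of Assouad. Put
$k=\lceil(4n/\sigma^2)^{1/(2s+1)}\rceil$ and draw the signs uniformly. For $k<i\le2k$,
flipping the sign of $\theta_i$ changes the law of the sample by Kullback--Leibler
divergence $2n\theta_i^2/\sigma^2\le1/2$. By Pinsker's inequality, any estimator gets this
sign wrong with probability at least $1/4$. So with probability at least $1/7$ it gets at
least $k/8$ of these signs wrong. Each error costs at least $(2k)^{-2s-1}$. Some fixed
choice of signs does at least as badly as the average. \qed

\section{Proof of Technical Lemmas}

We use two standard tools. The first is Bernstein's inequality \cite{vershynin}. If the
$X_i$ are independent with sub-exponential norm at most $K$, then with probability at least
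$1-2e^{-x}$,
\begin{equation}\label{eq:bern}
\Big|\sum_ic_i(X_i-\EE X_i)\Big|\le CK\big(\sqrt x\,\|\cb\|+x\|\cb\|_\infty\big).
\end{equation}
The second is summation by parts:
\begin{equation}\label{eq:abel}
\Big|\sum_lf_l(X_l-X_{l+1})\Big|
\le\Big(2\max_l|f_l|+\sum_l|f_{l+1}-f_l|\Big)\max_l|X_l| .
\end{equation}

\subsection{Proof of Lemma~\ref{lm:event}}

Part (a) follows from Gaussian tail bounds, \eqref{eq:bern} and a union bound over $n^C$
events.

For (b), recall that the singular values of an $n\times m$ standard Gaussian matrix with
$m\le n$ lie within $\sqrt m+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.
Apply this to each $\Zb_{\le m}$ and to $\Zb^\top$. The Chevet--Gordon inequality and
Gaussian concentration give
$\|\Zb_{>N}\diag(\bm\mu_{>N})^{1/2}\|\le C(\sqrt\tau+\sqrt{n\mu_{N+1}})$ w.h.p.\
\cite{vershynin}, and $n\mu_{N+1}\le C\tau$.

Part (c) follows from the Chernoff bound and a union bound.

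For (d), the indices $j_1,\dots,j_{t_0}$ are distinct w.h.p., and we condition on them. At
each of these steps the new example is independent of the past. Given the past and the
new features, $r_t$ is Gaussian with variance $\sigma^2$. So for each $i$, the event
$\{|z_{j_ti}|\ge1,\ |r_t|\ge\sigma\}$ has conditional probability at least
$\Pr(|N(0,1)|\ge1)^2\ge1/10$. This event forces $\hat\nu_{t,i}\ge c_0$. The probability
that (d) fails for some $i$ is thus at most $d\,(9/10)^{t_0}+o(1)=o(1)$. \qed

\subsection{Proof of Lemma~\ref{lm:mom}}

Drop the index $i$. Since $\bar\alpha_l=(1-\beta_1)\alpha_l+\beta_1\bar\alpha_{l+1}$, we have
\[
\alpha_l\bar\gamma_l=\bar\alpha_l\gamma_l+X_l-X_{l+1},\qquad
X_l=\frac{\beta_1}{1-\beta_1}\bar\alpha_l\bar\gamma_{l-1}.
\]
Therefore
\[
\chi_t=\mu\sum_{l=u}^{t-1}(D_l-D_{l-1})\bar\alpha_l\gamma_l
+\mu\sum_{l=u}^{t-1}D_l(X_l-X_{l+1}).
\]
On a controlled interval, the $\gamma_l$ and $\bar\gamma_l$ that occur here are at most
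$L\Theta$ in absolute value. The sequence $D_l$ is monotone and at most $C$. The first sum
is bounded by telescoping, as in \cite{padam}, and the second by \eqref{eq:abel}. Both are
at most $C\alpha L\Theta$.

For the initial steps,
$|\bar\gamma_l|\le\max_{l'\le l}|\gamma_{l'}|\le(\hat\nu_l/(1-\beta_2))^{1/2}$. Hence
$D_l|\bar\gamma_l|\le C\hat\nu_l^{1/2-p}\le CLH$. Summing over at most $t_0$ steps proves
the second claim. \qed

\subsection{Proof of Lemma~\ref{lm:weak}}

Condition on an index sequence satisfying Lemma~\ref{lm:event}(c). Fix $u$, $t$, $\Theta$
and a \emph{deterministic} sequence $r\in[-H,H]^{t-1}$ with $|r_l|\le\Theta$ for $l\ge u$.
Define
\[
F(\zb)=\sum_{l=u}^{t-1}\bar\alpha_lD_{l-1}(\zb;r)\,z_{j_l}r_l .
\]
The function $D_l(\zb;r)$ is even in each coordinate of $\zb$. Hence $\EE_\zb[\zb F(\zb)]$
equals $\bp_t$ evaluated at $r$. Since $D_l$ is monotone in $l$ and bounded,
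\eqref{eq:abel} gives
\[
|F(\zb)|\le C\max_{u\le l<t}|\zb^\top\cb_l|,\qquad
\cb_l=\sum_{l'=u}^{l}\bar\alpha_{l'}r_{l'}\mathbf 1_{j_{l'}},\qquad
\|\cb_l\|\le K:=2\alpha\Theta T/\sqrt n .
\]
So $F(\zb)$ has sub-Gaussian norm $\widetilde O(K)$. For a unit vector $\vb$, the variables
$(\vb^\top\zb)F(\zb)$ and $F(\zb)^2$ then have sub-exponential norms $\widetilde O(K)$ and
$\widetilde O(K^2)$. The columns $\zb_i$ are independent. By \eqref{eq:bern} with $x=TL^4$,
with probability at least $1-4e^{-TL^4}$,
\begin{gather*}
\Big|\vb^\top\Big(\sum_{i\in J}\mu_i\zb_iF(\zb_i)-\tau_J\bp_t\Big)\Big|
\lesssim K\big(\sqrt T\|\bm\mu_J\|+T\|\bm\mu_J\|_\infty\big),\\
\sum_{i\in J}\mu_i^2F(\zb_i)^2\lesssim K^2\big(\|\bm\mu_J\|^2+T\|\bm\mu_J\|_\infty^2\big).
\end{gather*}
Take a union bound over $u,t,\Theta$, over a $1/2$-net of the unit sphere of size $5^n$,
and over all such $r$ with entries in $e^{-L^3}\mathbb Z$. There are at most $e^{CTL^3}$
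choices, so all these bounds hold w.h.p.

For a general $r$, round each entry toward zero onto the grid. The square root of the inner
maximum in \eqref{eq:D} is $\|\zb\|_\infty$-Lipschitz in $r$ for the sup norm. The map
$x\mapsto\max\{\sqrt{c_0},x\}^{-2p}$ is $C$-Lipschitz. So rounding changes the vectors
$\sum_J\mu_i\zb_iF(\zb_i)$, $\tau_J\bp_t$ and $(\mu_iF(\zb_i))_{i\in J}$ by at most
$\alpha n^Ce^{-L^3}$. This is negligible, because $\Theta\ge2^{-L^2}$ and
$\mu_i\ge n^{-C}$. The bounds therefore hold for all $r$, including the actual residual
sequence. For that sequence $\xi_{t,i}=\mu_iF(\zb_i)$, which proves the first two claims.

For the third claim we remove the conditioning. The functions $(z_j^2-1)/\sqrt2$ are
orthonormal under the Gaussian measure. Bessel's inequality gives
\[
\sum_{j=1}^n(M_{l,j}-\bar M_l)^2\le2\,\EE_\zb[D_l(\zb;r)^2]\le C .
\]
The index $j_l$ is uniform and independent of $\cF_{l-1}$. So
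$V=\sum_{l=t_1}^T(M_{l-1,j_l}-\bar M_{l-1})^2$ has mean at most $CT/n$, and $V\le LT/n$
w.h.p. Applying Cauchy--Schwarz to the at most $2T/n$ visits of each example gives
\[
\|\bp_t-\bar\bp_t\|^2\le\alpha^2\Theta^2(2T/n)V\lesssim(\alpha\Theta T/n)^2 .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lm:strong}}

Fix $i\le N$ and drop this index. Since $b<1$,
\[
0\le\rho_l\le\bar\rho:=C\alpha(\mu+\tau/n)\le1,\qquad \bar\rho\lesssim(1+h)/n .
\]
Let $X_t=q_u-\xi_t-U_t$. The definitions give $X_{l+1}=X_l-\rho_l\gamma_l$, and
\eqref{eq:q} gives $q_l=X_l+\Delta_l-\chi_l$. Put $\zeta_l=\gamma_l-q_l$, so that
$\EE[\zeta_l\mid\cF_{l-1}]=0$. Solving the recursion, we find $X_t=\pi_tq_u+X_t'$, where
\[
X_t'=-\sum_{l=u}^{t-1}w_{t,l}(\Delta_l-\chi_l+\zeta_l),\qquad
w_{t,l}=\rho_l\prod_{l<l'<t}(1-\rho_{l'}).
\]
The weights $w_{t,l}$ are nonnegative, are at most $\bar\rho$, and sum to at most $1$.

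\medskip\noindent\textbf{Bounding the terms in $\Delta$ and $\chi$.}
By Cauchy--Schwarz,
\[
\Big|\sum_lw_{t,l}\Delta_l\Big|\le\Big(\bar\rho\sum_l\Delta_l^2\Big)^{1/2}
\lesssim\sqrt{1+h}\,\delta .
\]
By Lemma~\ref{lm:mom},
$|\sum_lw_{t,l}\chi_l|\lesssim\bar\rho\,\Theta\le\sqrt{\bar\rho}\,\Theta
\lesssim\sqrt{1+h}\,\delta$.

\medskip\noindent\textbf{Bounding the term in $\zeta$.}
The weights are not adapted, so we argue recursively. Condition on $\cF_{t_0}$, on the
event where parts (a) and (d) of Lemma~\ref{lm:event} hold. For fixed $u$ and $\Theta$,
define
\[
O_u=0,\qquad O_{l+1}=(1-\rho_l)O_l+\rho_l\zeta_l\,\mathbb I\{\|\Rb_l\|_\infty\le\Theta\}.
\]
Both $\rho_l$ and the indicator are $\cF_{l-1}$-measurable, and the truncated $\zeta_l$ is
bounded by $2L\Theta$. Take $\lambda=1/(2L\Theta\sqrt{\bar\rho})$. Hoeffding's lemma and the
convexity of $\cosh$ give
\[
\EE[\cosh(\lambda O_{l+1})\mid\cF_{l-1}]
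\le e^{\rho_l/2}\big((1-\rho_l)\cosh(\lambda O_l)+\rho_l\big)
\le\cosh(\lambda O_l)+2 .
\]
Hence $\Pr(|O_t|>L^2/\lambda)\le2(1+2T)e^{-L^2}$, and a union bound covers all $i$, $u$,
$t$ and $\Theta$. On a controlled interval $O_t=\sum_lw_{t,l}\zeta_l$. Altogether,
\begin{equation}\label{eq:Xprime}
|X_t'|\lesssim\sqrt{1+h}\,\delta ,
\end{equation}
which is \eqref{eq:s2}.

\medskip\noindent\textbf{Splitting the fit.}
Let
\[
f_l=\frac{hD_{l-1}}{hD_{l-1}+\bar M_{l-1}}\in[0,1].
\]
The step size does not appear in this ratio. We have
\[
\xi_t=\sum_{l=u}^{t-1}f_l(X_l-X_{l+1}),\qquad
U_t=\sum_{l=u}^{t-1}(1-f_l)(X_l-X_{l+1}).
\]
By \eqref{eq:band}, $f_l\lesssim\min\{1,h\}$ and $1-f_l\lesssim\min\{1,1/h\}$. On the range
\eqref{eq:band}, both partial derivatives of $(D,M)\mapsto hD/(hD+M)$ are
$\widetilde O(\min\{h,1/h\})$. Since $D_l$ and $\bar M_l$ are monotone and bounded,
\[
\sum_l|f_{l+1}-f_l|\lesssim\min\{h,1/h\}.
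\]
Define $\phi_t=\sum_{l=u}^{t-1}f_l(\pi_l-\pi_{l+1})$. The increments $\pi_l-\pi_{l+1}$ are
nonnegative and sum to at most $1$, so $\phi_t$ has the stated properties.

The part $\pi_tq_u$ of $X_t$ contributes $\phi_tq_u$ to $\xi_t$, and
$\widetilde O(\min\{1,1/h\}|q_u|)$ to $U_t$. By \eqref{eq:abel} and \eqref{eq:Xprime}, the
part $X_t'$ contributes $\widetilde O(\min\{1,h\}\sqrt{1+h}\,\delta)$ to $\xi_t$, and
$\widetilde O(\min\{1,1/h\}\sqrt{1+h}\,\delta)$ to $U_t$. These bounds give \eqref{eq:s1}
and \eqref{eq:s3}. \qed

\end{document}
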